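# Enclosing Ellipsoids and Their Coresets over Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enclosing ellipsoid summarizes the extent of a point set in every direction. In an append-only stream of $m$-dimensional points, $\tilde O(m)$ stored points determine an ellipsoid with the near-optimal ratio $\tilde O(\sqrt m)$. This paper studies the same task over a sliding window. We first give a deterministic algorithm, SWMEE, that attains the same ratio with $\tilde O(m)$ stored vectors, so expiration costs only logarithmic factors. These vectors are not input points, and we prove that they cannot be. A deterministic coreset with any polynomial ratio needs nearly $m^2$ stored points, and a randomized coreset with $m^{1+\alpha}$ stored points has ratio $m^{\Omega(1/\alpha)}$. Randomization nevertheless breaks the quadratic barrier. For $\sqrt m\le\mu\le m^{3/4}$, our second algorithm, SWMEE+, attains ratio $\tilde O(\mu)$ with $\tilde O(m^3/\mu^2)$ points, and we prove a matching lower bound.

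## 1 Introduction

Geometric computations on a massive stream must usually be carried out on a small summary. The standard summary is a *coreset*, a subset of the input that approximately preserves its extent [1]. When only recent data matter, the summary has to describe a *sliding window* of the last $N$ points. This is harder than describing a growing set, because the points that justified discarding others will themselves expire or be discarded.

Wang, Li and Tan [18] studied coresets for the minimum enclosing ball (MEB) in this model. One of their algorithms keeps the append-only ratio but uses space proportional to $\sqrt N$. The other uses little space but has a larger ratio. They also identified an obstacle: smooth histograms [7] rely on a $(1+\varepsilon)$-approximate append-only algorithm, which is unavailable in high dimensions. Their work thus raises the question of whether a coarse append-only approximation can be moved to sliding windows while keeping both its ratio and its space.

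For balls, only constant factors in the ratio are at stake. We consider the minimum-volume enclosing ellipsoid (MEE), for which the losses are polynomial in the dimension $m$. Its coresets serve simultaneously for widths, enclosing cylinders, and enclosing balls in every norm. In append-only streams, $\tilde O(m)$ points give ratio $\tilde O(\sqrt m)$ [19]. A window, however, can lose its directions one at a time, and keeping an append-only instance for each of these moments takes about $m^2$ vectors.

**Our Results.** The answer is positive for ellipsoids and negative for coresets. Below, $\theta$ bounds the norms of the integer input points, and $\tilde O$ hides powers of $\log(mN\theta)$.

- In Section 3.1, we present the deterministic SWMEE algorithm, which stores $O(m\log\theta\log^3N)$ vectors. Its ellipsoid approximates every width of the window within $O(\sqrt{m\log\theta}\log N)$ and rounds the convex hull within $\tilde O(m)$. Its volume radius is within $O(\sqrt{\log\theta}\log N)$ of the optimum. All of these bounds match the append-only ones up to logarithmic factors.
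- In Section 3.2, we present the randomized SWMEE+ algorithm. For $\sqrt m\le\mu\le m^{3/4}$, it maintains a $\tilde O(\mu)$-coreset with $\tilde O(m^3/\mu^2)$ points. In particular, $\tilde O(m^{3/2})$ points suffice for a polynomial ratio.
- In Section 3.3, we extend SWMEE to $\ell_q$ subspace sketches for $q>2$.
- In Section 4, we prove three lower bounds for coresets. The trade-off of SWMEE+ is optimal up to logarithmic factors. Deterministic algorithms need nearly $m^2$ points for *every* polynomial ratio. Randomized algorithms with $m^{1+\alpha}$ points cannot attain ratio $m^{1/(8\alpha)}$, so $\tilde O(m)$ points give no polynomial ratio at all.

## 2 Preliminaries and Related Work

**Coresets for MEE.** For a centrally symmetric convex set $E$, let $\mu\cdot E$ be its expansion by $\mu$ about its center. A subset $S\subseteq P$ is a *$\mu$-coreset* of $P$ if
$$\max_{p\in P}|f(p)|\le\mu\max_{p\in S}|f(p)|\quad\text{for every affine function }f.$$
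Then $P\subseteq\mu\cdot E$ for every closed centrally symmetric convex set $E\supseteq S$. In particular $P\subseteq\mu\cdot\mathsf{MEE}(S)$, which is the analogue of the definition in [18]. Conversely, this inclusion makes $S$ an $m\mu$-coreset, because $\frac1m\cdot\mathsf{MEE}(S)\subseteq\operatorname{conv}S$ by John's theorem [13]. Our impossibility results for polynomial ratios therefore hold under either definition.

**Sliding Window Model.** The stream consists of points $p_1,p_2,\ldots\in\mathbb Z^m$ of norm at most $\theta\ge2$. The window $W_t$ contains the last $\min(t,N)$ points, where $N\ge2$. We identify points with their positions. As in [17, 18], arithmetic on reals is exact, and space is counted in points or vectors.

**Matrix Notation.** Put $a_i=(p_i,1)$ and $M(S)=\sum_{i\in S}a_ia_i^\top$. We write $\preceq$ for the positive semidefinite order, $M^+$ for the pseudoinverse, and $\operatorname{pdet}$ for the product of the nonzero eigenvalues. We use three standard facts.

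- **(F1)** Adding $aa^\top$ to $M\succeq0$ multiplies $\operatorname{pdet}M$ by $1+a^\top M^+a$ if $a\in\operatorname{range}M$, and by $\operatorname{dist}(a,\operatorname{range}M)^2$ otherwise.
- **(F2)** If $Y^\top Y\preceq X^\top X$, then $Y=ZX$ for some $Z$ with operator norm $\|Z\|\le1$.
- **(F3)** The *parallel sum* $G:M=G(G+M)^+M$ of $G,M\succeq0$ satisfies [3]
$$x^\top(G:M)x=\min_{y+z=x}\big(y^\top Gy+z^\top Mz\big).$$

By (F3), $G:M$ is monotone in $G$ and lies below both $G$ and $M$. Moreover, suppose that a seminorm $F$ satisfies $F(x)^2\le\gamma\,x^\top Gx$ and $F(x)^2\le x^\top Mx$ for all $x$. Then $F(x)\le F(y)+F(z)$ and Cauchy–Schwarz give
$$F(x)^2\le(\gamma+1)\,x^\top(G:M)x.\tag{1}$$

**Related Work.** Agarwal and Sharathkumar [2] gave streaming algorithms and lower bounds for extent problems in high dimensions. For sliding windows, Chan and Sadjad [9] treated the diameter and the planar width. After [18], the sliding-window ratio for the MEB itself was improved by Blank et al. [5], among others. Giliberti, Hajiaghayi and Monemizadeh [10] recently determined its threshold $2/\sqrt e$.

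Append-only ellipsoids are due to Woodruff and Yasuda [19] and to Makarychev, Manoj and Ovsiankin [16, 17]. We use the algorithm of [19], which we call AOMEE.

> **Algorithm 1: AOMEE [19].** Start with $C=\varnothing$. When point $i$ arrives, add it to $C$ if $a_ia_i^\top\not\preceq M(C)$.

**Lemma 1** (after [19]). *For any order of the points, AOMEE ends with $a_ia_i^\top\preceq M(C)$ for every processed $i$, and with $|C|\le D$, where $D=O(m\log\theta)$.*

*Proof.* The first claim is immediate. Let $r\le m+1$ be the final rank. By (F1), the $r$ insertions that raise the rank together multiply $\operatorname{pdet}M(C)$ by a Gram determinant of independent integer vectors, which is at least 1. Every other insertion at least doubles it. Hence $2^{|C|-r}\le(2\theta^2|C|/r)^r$, and $|C|/r=O(\log\theta)$. ∎

Braverman et al. [6] obtain sliding-window algorithms by merging and reducing summaries that are valid for all suffixes. We follow this outline, but it requires $(1+\varepsilon)$-accurate reductions, since errors multiply across levels. Applied to $\ell_q$ embeddings with fixed $q\ge2$, it stores $\tilde O(m^{q/2})$ points [20] and approximates widths only within $O(N^{1/q})$. We know of no published sliding-window algorithm for our problem whose space and ratio are both polynomial in $m$ and $\log(N\theta)$.

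## 3 Our Algorithms

Throughout this section,
$$h=\lceil\log_2N\rceil,\qquad\eta=\frac1{2h},\qquad c=2(h+1),\qquad\sigma=(2h+1)D.$$

### 3.1 The SWMEE Algorithm

Adding the matrices of two ellipsoids gives an ellipsoid that contains both, but repeated addition makes it far too large. SWMEE cuts each sum down by a parallel sum with a second ellipsoid, computed directly from the same input points. By (1), the loss from this step is *additive* across levels.

A *block* of level $j\le h$ is an interval of positions $(i2^j,(i+1)2^j]$. We run AOMEE on the current block of every level, and write $C_I$ for its result on a completed block $I$. Such a block also has a matrix $\Gamma_I$, each of whose rows $g^\top$ carries a *stamp* in $I$. Let $G_I(s)$ be the sum of $gg^\top$ over the rows with stamp at least $s$. The block $\{i\}$ has the single row $a_i^\top$, with stamp $i$.

When a block $I$ with left half $L$ and right half $R$ is completed, Algorithm 2 computes $\Gamma_I$, and the data of $L$ and $R$ are released. When a block of level $h$ is completed, the previous one is released. The *kept* blocks are thus at most $h+1$ consecutive blocks that cover $W_t$.

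> **Algorithm 2: The merge step of SWMEE.**
>
> 1. Set $H\gets0$ and let $\Gamma_I$ be empty.
> 2. For each stamp $\tau$ of $\Gamma_L$ or $\Gamma_R$, in decreasing order, execute Lines 3–5.
> 3. Set $G^0(\tau)\gets G_L(\tau)+G_R(\tau)$.
> 4. Set $G^1(\tau)\gets G^0(\tau):M(C_I)$.
> 5. While some $x$ has $x^\top Hx<(1-\eta)\,x^\top G^1(\tau)x$: put $\Delta=G^1(\tau)-H$ and $g=\Delta x/\sqrt{x^\top\Delta x}$, append $g^\top$ to $\Gamma_I$ with stamp $\tau$, and set $H\gets H+gg^\top$.

Each stamp is processed in three phases.

- **Phase 1 (Line 3)** adds the summaries of the two halves.
- **Phase 2 (Line 4)** shrinks the sum so that it lies below $M(C_I)$.
- **Phase 3 (Line 5)** records only the directions in which the result has grown noticeably.

At time $t$, let $s$ be the first position of $W_t$, let $I$ be the kept block containing $s$, and let $J$ range over the later kept blocks. SWMEE returns the possibly degenerate ellipsoid
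$$E_t=\{p\in\mathbb R^m:(p,1)(p,1)^\top\preceq c\,G_t\},\qquad G_t=G_I(s)+\sum_JM(C_J).$$

**Theoretical Analysis.** For $s\in I$, we partition the part of $I$ from $s$ onward into a family $\mathcal D_I(s)$ of at most $h+1$ blocks. For $I=\{s\}$ it is $\{I\}$. Otherwise it is $\mathcal D_L(s)\cup\{R\}$ if $s\in L$, and $\mathcal D_R(s)$ if $s\in R$.

**Lemma 2.** *For every completed block $I$ and every $s\in I$:*

*(a) $a_ia_i^\top\preceq c\,G_I(s)$ for all $i\in I$ with $i\ge s$;*

*(b) $\Gamma_I^\top\Gamma_I\preceq M(C_I)$;*

*(c) $G_I(s)\preceq\sum_{U\in\mathcal D_I(s)}M(C_U)$.*

*Proof.* Define $G^0(s)$ and $G^1(s)$ for all $s\in I$ by Lines 3 and 4. They grow as $s$ decreases and change only at stamps. In Line 5 we have $gg^\top\preceq\Delta$ by Cauchy–Schwarz, so $H\preceq G^1(\tau)$ holds throughout. Consequently
$$(1-\eta)G^1(s)\preceq G_I(s)\preceq G^1(s).\tag{2}$$

We use induction on the level $j$, and prove (a) with $c_j=(j+1)(1-\eta)^{-j}\le c$ in place of $c$. Level 0 is trivial. At level $j$ we have $a_ia_i^\top\preceq c_{j-1}G^0(s)$ and $a_ia_i^\top\preceq M(C_I)$. By (1),
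$$a_ia_i^\top\preceq(c_{j-1}+1)\,G^1(s).\tag{3}$$
Now (a) follows from (2), because $(c_{j-1}+1)/(1-\eta)\le c_j$. Part (b) follows from $G^1(s)\preceq M(C_I)$. Part (c) follows from $G^1(s)\preceq G^0(s)$, using (c) for the halves and (b) for $R$. ∎

**Lemma 3.** *Algorithm 2 stops after appending at most $K=O(D\log^2N)$ rows.*

*Proof.* For the analysis only, run AOMEE backward through $I$. Let $B(s)$ be its matrix after position $s$, divided by $2Nc$. Let $A(s)$ be the sum of $a_ia_i^\top$ over $i\in I$ with $i\ge s$. Since $|I|\le2N$, (3) gives $B(s)\preceq G^1(s)$. Lemma 2 for the halves gives $G^1(s)\preceq A(s)$, and Lemma 1 gives $A(s)\preceq\Lambda B(s)$ with $\Lambda=4N^2c$. Hence
$$B(s)\preceq G^1(s)\preceq\Lambda B(s).$$

Move $s$ backward. At each position, first update $B$, and then perform Line 5 if $s$ is a stamp. We always have $H\preceq\Lambda B$, so $B$ and $B+H$ have the same range. Consider $\Phi=\operatorname{pdet}(B+H)/\operatorname{pdet}B$, which starts at 1.

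By (F1), an update of $B$ that raises its rank leaves $\Phi$ unchanged. Any other update of $B$ divides $\Phi$ by at most $1+\Lambda$, because $(B+H)^+\succeq B^+/(1+\Lambda)$. An appended vector $g$ lies in the range of $B$ and satisfies
$$\langle g,x\rangle^2=x^\top\Delta x>\eta\,x^\top G^1(s)x\ge\tfrac\eta2\,x^\top(B+H)x.$$
Thus $g^\top(B+H)^+g\ge\eta/2$, and $\Phi$ grows by a factor of at least $1+\eta/2$.

At all times $\Phi\le(1+\Lambda)^{\operatorname{rank}B}$, and $B$ is updated at most $D$ times. So the number $n$ of appended rows satisfies $(1+\eta/2)^n\le(1+\Lambda)^D$. ∎

**Theorem 1.** *At every time $t$, we have $W_t\subseteq E_t$, and:*

1. *$\max_{E_t}|f|\le\sqrt{c\sigma}\,\max_{W_t}|f|$ for every affine $f$;*
2. *$\operatorname{vol}(E_t)^{1/m}\le\sqrt{c\sigma/m}\;\operatorname{vol}(\mathsf{MEE}(W_t))^{1/m}$;*
3. *$z+(E_t-z)/(\sqrt c\,\sigma)\subseteq\operatorname{conv}W_t$ for some point $z$.*

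*Proof.* Containment follows from Lemmas 1 and 2(a). Let $\tau\ge s$ be the first stamp of $\Gamma_I$ from $s$ onward, which exists because $G_I(s)\neq0$. Let $C$ be the union of the sets $C_U$ for $U\in\mathcal D_I(\tau)$ and the sets $C_J$. Then $C\subseteq W_t$ and $|C|\le\sigma$, and Lemma 2(c) gives $G_t\preceq M(C)$. Hence, for all $p\in E_t$ and all affine $f$,
$$f(p)^2\le c\sum_{i\in C}f(p_i)^2.\tag{4}$$
This proves the first claim.

Let $z$ and $\Sigma$ be the mean and covariance of the points of $C$. By (4),
$$|\langle x,p-z\rangle|\le\sqrt{c\sigma\,x^\top\Sigma x}\qquad(p\in E_t,\ x\in\mathbb R^m).\tag{5}$$
If $W_t$ is not full-dimensional, both volumes vanish. Otherwise, apply an affine map that takes $\mathsf{MEE}(W_t)$ to the unit ball. Then $\operatorname{tr}\Sigma\le1$, so $(\det\Sigma)^{1/m}\le1/m$, and (5) proves the second claim.

Finally, fix $x$. The numbers $\langle x,p_i-z\rangle$ for $i\in C$ have mean zero and variance $v=x^\top\Sigma x$. Let $-\beta_-$ and $\beta_+$ be their minimum and maximum. Then $v\le\beta_-\beta_+$ and $\beta_-\le\sqrt{\sigma v}$, so $\beta_+\ge\sqrt{v/\sigma}$. Comparing this with (5) proves the third claim. ∎

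By Lemma 3, SWMEE stores $O(hK)=O(m\log\theta\log^3N)$ vectors, and its update time is polynomial in $m$ and $\log(N\theta)$. The point $z$ can also be reported if one sum of vectors is kept per stamp. The factors $\sqrt m$ and $m$ in the first and third claims are necessary even offline, as the cross-polytope and the simplex show. For comparison, any finite ratio requires $\Omega(m^2)$ bits even without expiration [19].

### 3.2 The SWMEE+ Algorithm

The set $C$ in the proof of Theorem 1 is a $\sqrt{c\sigma}$-coreset, but retaining it for every stamp takes $\tilde O(m^2)$ points. SWMEE+ retains a random sample instead. Discarded points cannot be recovered, so the sampling probabilities must never increase. We obtain such probabilities by tracking how much each point contributes to the rows of $\Gamma_I$.

Fix $k\ge1$ and $\delta\in(0,1/2)$. Put $r=\lceil\log_4(40c\sigma)\rceil$ and $\rho=8r\lceil\log_5(1/\delta)\rceil$. A *record* consists of a block $U$, a point $i\in C_U$, a coefficient vector $y$, and an independent uniform number $\zeta\in[0,1]$ drawn at its creation.

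> **Algorithm 3: SWMEE+.** Run SWMEE. Whenever a block $I$ is completed, do the following, skipping Lines 1–3 at level 0.
>
> 1. Write $\Gamma_I=T_L\Gamma_L+T_R\Gamma_R$ as in Lemma 4 below.
> 2. Move the records of $L$ and $R$ to $I$, replacing $y$ by $T_Ly$ or $T_Ry$, respectively.
> 3. Keep a record only if $U\in\mathcal D_I(\tau)$ for some stamp $\tau$ of $\Gamma_I$, and $\zeta\le\rho\,(k\|y\|^2+c/k)$.
> 4. By Lemma 2(b) and (F2), write $\Gamma_I=\sum_{i\in C_I}y_ia_i^\top$ with $\sum_iy_iy_i^\top\preceq\mathrm{Id}$. Create a record $(I,i,y_i,\zeta)$ for each $i\in C_I$.

The output $S_t$ is the set of unexpired points that have a record.

**Theoretical Analysis.** The first lemma is a finite-dimensional case of interpolation in nest algebras [14].

**Lemma 4.** *There is a matrix $T=[T_L\ T_R]$ with $\|T\|\le1$ and $\Gamma_I=T_L\Gamma_L+T_R\Gamma_R$, in which a row with stamp $\tau$ uses only rows with stamps at least $\tau$.*

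*Proof.* We construct the rows in the order of Algorithm 2. Let $g^\top$ be the next row, with stamp $\tau$. Let $X$ consist of the rows of $\Gamma_L$ and $\Gamma_R$ with stamps at least $\tau$. By induction, the rows already constructed form a matrix $T_0X$ with $\|T_0\|\le1$. By (2),
$$gg^\top\preceq X^\top(\mathrm{Id}-T_0^\top T_0)X.$$
By (F2), $g^\top=u^\top X$, where $u=(\mathrm{Id}-T_0^\top T_0)^{1/2}w$ and $\|w\|\le1$. Then $T_0^\top T_0+uu^\top\preceq\mathrm{Id}$, so we may append $u^\top$ to $T_0$. ∎

For $U\subseteq I$ and $i\in C_U$, let $y_I(U,i)$ be the vector that the record would have in $I$ if nothing were discarded. It does not depend on the random numbers. For every partition $\mathcal U$ of $I$ into blocks, induction with Lemma 4 gives
$$\Gamma_I=\sum_{U\in\mathcal U}\sum_{i\in C_U}y_I(U,i)\,a_i^\top,\qquad\sum_{U\in\mathcal U}\sum_{i\in C_U}y_I(U,i)\,y_I(U,i)^\top\preceq\mathrm{Id}.\tag{6}$$
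The same induction shows that $y_I(U,i)$ vanishes on the rows stamped after the end of $U$.

A single sample need not approximate the first sum in (6) well. We therefore correct its error with further independent samples, in the manner of Gross's golfing scheme [11].

**Lemma 5.** *Let $\Gamma=\sum_{i\in C}y_ia_i^\top$, where $|C|\le\sigma$, $\sum_iy_iy_i^\top\preceq\mathrm{Id}$, and $a_ia_i^\top\preceq c\,\Gamma^\top\Gamma$ for all $i\in C$. Let $S$ be the union of $r$ independent samples, each containing every $i$ independently with probability $\pi_i=\min\{1,8(k\|y_i\|^2+c/k)\}$. With probability at least $4/5$, all $x$ satisfy*
$$\|\Gamma x\|\le80\sqrt\sigma\,\big(1+\sqrt{c\sigma/k}\big)\max_{i\in S}|\langle a_i,x\rangle|.$$

*Proof.* By (F2), $a_i=\Gamma^\top b_i$ with $\|b_i\|^2\le c$. Define
$$B=\sum_ib_ib_i^\top,\qquad P=(\mathrm{Id}+B/k)^{-1/2},\qquad\hat b_i=Pb_i,\qquad\hat y_i=P(y_i+b_i/k).$$
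Since $\|P\|\le1$ and $PBP\preceq k\,\mathrm{Id}$, we have
$$\sum_i\hat b_i\hat b_i^\top\preceq k\,\mathrm{Id},\qquad\sum_i\|\hat b_i\|^2\le c\sigma,\qquad\sum_i\hat y_i\hat y_i^\top\preceq4\,\mathrm{Id}.$$
In addition, $\pi_i\ge4k\|\hat y_i\|^2$ whenever $\pi_i<1$. Given $x$, put $w=P^{-1}\Gamma x$. Then $\|w\|\ge\|\Gamma x\|$ and $\langle\hat b_i,w\rangle=\langle a_i,x\rangle$, and
$$\sum_i\hat y_i\langle a_i,x\rangle=P(\mathrm{Id}+B/k)\Gamma x=w.$$

Let $\xi_{ji}$ indicate that sample $j$ contains $i$, and define
$$w_j=\sum_i\frac{\xi_{ji}}{\pi_i}\,\hat y_i\langle a_i,x\rangle,\qquad Q_j=\sum_i\Big(1-\frac{\xi_{ji}}{\pi_i}\Big)\hat y_i\hat b_i^\top.$$
Then $w=w_j+Q_jw$ for every $j$. Repeated substitution gives
$$w=\sum_{j=1}^rQ_1\cdots Q_{j-1}w_j+Q_1\cdots Q_r\,w.\tag{7}$$

The matrices $Q_j$ are independent and do not depend on $x$. They satisfy
$$\mathbb E\,Q_j^\top Q_j=\sum_i(\pi_i^{-1}-1)\|\hat y_i\|^2\,\hat b_i\hat b_i^\top\preceq\frac1{4k}\sum_i\hat b_i\hat b_i^\top.$$
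The right side has norm at most $1/4$ and trace at most $c\sigma/(4k)$. Taking expectations over $Q_1,Q_2,\ldots$ in turn, we get
$$\mathbb E\,\|Q_1\cdots Q_j\|_F^2\le4^{-j}c\sigma/k\qquad(j\ge1).\tag{8}$$

Next, $\|w_j\|\le\nu_j\max_{i\in S}|\langle a_i,x\rangle|$, where
$$\nu_j=\sup_{\|e\|=1}\sum_i\frac{\xi_{ji}}{\pi_i}|\langle\hat y_i,e\rangle|.$$
For each fixed $e$, the sum has mean at most $2\sqrt\sigma$. Apply symmetrization and the contraction principle [15, Lemma 6.3 and Theorem 4.12] to the terms with $\pi_i<1$. With independent random signs $\epsilon_i$, this gives
$$\mathbb E\,\nu_j\le2\sqrt\sigma+4\,\mathbb E\Big\|\sum_{\pi_i<1}\epsilon_i\frac{\xi_{ji}}{\pi_i}\hat y_i\Big\|\le2\sqrt\sigma+4\sqrt{\frac\sigma{4k}}\le4\sqrt\sigma.$$

By (8) and independence, $\Xi=\sum_j\|Q_1\cdots Q_{j-1}\|\,\nu_j$ has mean at most $4\sqrt\sigma(1+\sqrt{c\sigma/k})$. With probability at least $9/10$, it is at most ten times this bound. By (8) and the choice of $r$, we also have $\|Q_1\cdots Q_r\|\le1/2$ with probability at least $9/10$. When both events hold, (7) gives $\|w\|\le2\,\Xi\max_{i\in S}|\langle a_i,x\rangle|$ for all $x$. ∎

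**Theorem 2.** *For every fixed stream and time $t$, with probability at least $1-\delta$, the set $S_t$ is an $O(\sqrt{c\sigma}+c\sigma/\sqrt k)$-coreset of $W_t$. The expected number of stored points is $\tilde O\big((mk+m^2/k)\log\frac1\delta\big)$.*

*Proof.* Suppose that a record would pass Line 3 at $I$, with stamp $\tau$. Then it also passes at every block $I'$ with $U\subsetneq I'\subseteq I$. Indeed, $\|y\|$ never increases. Moreover, $\tau$ lies in the parent of $U$, so it is a stamp of $\Gamma_{I'}$, and $U\in\mathcal D_{I'}(\tau)$. Thus the presence of a record in $I$ is decided by the test at $I$ alone.

Take $I$, $s$ and $\tau$ as in Theorem 1. Apply (6) to the partition formed by $\mathcal D_I(\tau)$ and the singletons before $\tau$, and restrict to the rows with stamps at least $\tau$. The singletons before $\tau$ contribute nothing. The resulting matrix $\Gamma$ has $\Gamma^\top\Gamma=G_I(s)$, and by Lemma 2(a) it satisfies the hypotheses of Lemma 5.

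By the choice of $\rho$, the retained records can be coupled to contain $\lceil\log_5(1/\delta)\rceil$ independent copies of the set $S$ of that lemma. So its conclusion holds for $S_t$ with probability at least $1-\delta$. An unexpired point $i\in I$ has $|\langle a_i,x\rangle|\le\sqrt c\,\|\Gamma x\|$. Each later kept block $J$ has the fully stored $\sqrt D$-coreset $C_J$. This proves the ratio.

In a kept block, (6) shows that the records created at any one level have $\sum\|y\|^2\le K$. At most $K\sigma$ records satisfy the first condition of Line 3. Hence the block holds at most $D+\rho(khK+cK\sigma/k)$ records in expectation. ∎

Each record occupies $\tilde O(m)$ numbers, so the coefficient vectors increase the space only by logarithmic factors. For $\sqrt m\le\mu\le m^{3/4}$, the choice $k=m^2/\mu^2$ gives ratio $\tilde O(\mu)$ with $\tilde O(m^3/\mu^2)$ points.

### 3.3 Generalization to $\ell_q$ Subspace Sketches

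Fix $2<q<\infty$, and let $F_I(x)=(\sum_{i\in I}|\langle a_i,x\rangle|^q)^{1/q}$. We replace AOMEE by the online Lewis weights of [19, 20]. Starting from $M=0$, give $a_i$ the weight $w_i=\min\{1,(a_i^\top M^+a_i)^{q/2}\}$, or $w_i=1$ if $a_i\notin\operatorname{range}M$. Then add $w_i^{1-2/q}a_ia_i^\top$ to $M$.

The final matrix $M_I\preceq M(I)$ satisfies $\langle a_i,x\rangle^2\le w_i^{2/q}x^\top M_Ix$. Raising this to the power $q/2-1$, multiplying by $\langle a_i,x\rangle^2$ and summing gives the first inequality below. Hölder's inequality gives the second:
$$F_I(x)^2\le x^\top M_Ix\le\Big(\sum_iw_i\Big)^{1-2/q}F_I(x)^2.$$
An update that preserves the rank multiplies $\operatorname{pdet}M$ by at least $1+w_i$. As in Lemma 1, it follows that $\sum_iw_i=O(m\log(N\theta))$.

Now run SWMEE with $M_I$ in place of $M(C_I)$. Since $F_{I\cup J}^2\le F_I^2+F_J^2$, the induction of Lemma 2 gives $F_{I\cap[s,\infty)}(x)^2\le c\,x^\top G_I(s)x$, as well as (b) and (c). Lemma 3 is unchanged. Hence $(c\,x^\top G_tx)^{1/2}$ approximates $F_{W_t}(x)$ for all $x$ within $O\big((m\log(N\theta))^{1/2-1/q}\log N\big)$, using $\tilde O(m)$ vectors.

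## 4 Lower Bounds

We first describe the model and the common tools. We then prove the tight bounds, and finally the bound for near-linear space.

### 4.1 Setup

**Model.** As in [12], an algorithm may output only input points that it currently stores, and a discarded point is lost. Its computation and all other memory are unrestricted. It *uses $s$ points* if, on every fixed stream and at every time, the expected number of stored points is at most $s$. It *has ratio $\mu$* if, on every fixed stream and at every time, it outputs a $\mu$-coreset with probability at least $2/3$.

Our constructions produce vectors $v_1,\ldots,v_n$ of norm at most $\sqrt m$, with $n\le N$. The algorithm receives $\lambda v_i$ rounded to the nearest integer point, where $\lambda=\theta/(2\sqrt m)$, and afterwards receives zeros. An *$\varepsilon$-witness* at a given time is a pair $(u,f)$ such that:

- point $u$ has been discarded, $\langle f,v_u\rangle=1$, and $\|f\|\le4$;
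- every stored point $i>u$ has $|\langle f,v_i\rangle|\le\varepsilon$.

Nearly orthogonal vectors give a witness with $\varepsilon=\tilde O(m^{-1/2})$, as in [2, 19]. We will show how to shrink $\varepsilon$ repeatedly.

**Lemma 6.** *Let $\theta\ge16m\mu$. If $(u,f)$ is an $\varepsilon$-witness at time $n$ and the output at time $u+N-1$ is a $\mu$-coreset, then $\mu\varepsilon\ge1/2$.*

*Proof.* Rounding changes each value $\langle f,p_i\rangle/\lambda$ by at most $4m/\theta\le1/(4\mu)$. The window starts at $u$, so $3/4\le\mu(\varepsilon+1/(4\mu))$. ∎

Call a sequence of unit vectors *$r$-regular* if $\frac12\|z\|\le\|\sum_iz_iv_i\|\le2\|z\|$ for all $z$ with at most $2r$ nonzero entries. The next two lemmas adapt standard arguments from compressed sensing [4, 8].

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$. Suppose that each of $v_1,\ldots,v_n\in\mathbb R^d$, conditioned on the past, is a uniform unit vector in a subspace of dimension at least $d/2$. For any integer $1\le r\le c_0d/\log n$, the sequence is $r$-regular with probability at least $9/10$.*

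*Proof.* Such a vector satisfies $\mathbb Ee^{\langle v,x\rangle}\le e^{\|x\|^2/d}$. Fix a unit vector $z$, and put $X_i=\sum_{j\le i}z_jv_j$. The martingale $Y_i=\|X_i\|^2-\sum_{j\le i}z_j^2$ has increments $2z_i\langle v_i,X_{i-1}\rangle$. Stop it when $|Y_i|>1/4$. Until then $\|X_{i-1}\|^2\le5/4$, so the stopped value satisfies $\mathbb Ee^{\beta Y}\le e^{5\beta^2/d}$ for all $\beta$. Hence $\|X_n\|^2\in[3/4,5/4]$ except with probability $2e^{-d/320}$.

Take a union bound over $1/5$-nets of the unit spheres of the coordinate subspaces of dimension $\min(2r,n)$. These nets have at most $(11n)^{2r}$ points in total. Passing from the nets to the spheres gives the upper bound $\frac54\sqrt{5/4}<1.4$ and the lower bound $\sqrt{3/4}-1.4/5>1/2$. ∎

**Lemma 8.** *Let $v_1,\ldots,v_n$ be $r$-regular, let $|T|\le r$, and let $w\in\mathbb R^T$. There is a vector $y$ with $\|y\|\le2\|w\|$ such that $\langle y,v_i\rangle=w_i$ for $i\in T$, and $|\langle y,v_i\rangle|\le4\|w\|/\sqrt r$ for $i\notin T$.*

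*Proof.* Write $Vz=\sum_iz_iv_i$. Given $z$, split the complement $T^c$ into groups $T_1,T_2,\ldots$ of size $r$, in decreasing order of $|z_i|$. Then $\sum_{j\ge2}\|z_{T_j}\|\le\|z_{T^c}\|_1/\sqrt r$. By regularity,
$$\|z_T\|\le2\|Vz_{T\cup T_1}\|\le2\|Vz\|+4\|z_{T^c}\|_1/\sqrt r.$$
Apply the Hahn–Banach theorem to the functional $(Vz,z_{T^c})\mapsto\langle w,z_T\rangle$. It yields $y$ and $e$ with $\|y\|\le2\|w\|$ and $\|e\|_\infty\le4\|w\|/\sqrt r$, such that $\langle w,z_T\rangle=\langle y,Vz\rangle+\langle e,z_{T^c}\rangle$ for all $z$. Comparing coefficients proves the lemma. ∎

### 4.2 Tight Bounds for Deterministic and Randomized Coresets

**Theorem 3.** *Let $m$ be sufficiently large and $\theta\ge16m\mu$. Suppose that an algorithm uses $s$ points and has ratio $\mu$.*

*(a) If it is deterministic, then for every integer $1\le\ell\le\sqrt m$ with $N\ge m^{\ell+2}$,*
$$s=\Omega\Big(\frac{m^2}{\ell^2\,\mu^{2/\ell}\log m}\Big).$$

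*(b) If it is randomized and $N\ge m^3$, then*
$$s=\Omega\Big(\min\Big\{\frac{m^2}{\log m},\ \frac{m^3}{\mu^2\log^2m}\Big\}\Big).$$

*Proof.* In case (b) take $\ell=1$. Put
$$b=\Big\lfloor\frac m{2\ell}\Big\rfloor,\qquad r=\Big\lfloor\frac{c_0m}{(\ell+2)\log m}\Big\rfloor\ge64,\qquad k=\frac{10s}b,\qquad\gamma=4\sqrt{\frac kr},\qquad\varepsilon_j=\frac{4\gamma^j}{\sqrt r}.$$
Note that $s=br\gamma^2/160$. If $\gamma>1/2$, both claims follow, so assume $\gamma\le1/2$. Then $k+1\le r$ and $\lceil10s\rceil\le m^2$.

We first treat (a). The following procedure $\mathrm{Play}(j,V)$ emits unit vectors in a subspace $V$ and returns a pair $(u,f)$.

- **Level $0$.** Emit $\lceil10s\rceil$ independent uniform unit vectors of $V$. Choose one, say $v_u$, that is not stored. Obtain $f$ from Lemma 8 with the single prescribed value $\langle f,v_u\rangle=1$.
- **Level $j\ge1$.** Put $V_1=V$. For $i=1,\ldots,b$, let $(u_i,f_i)=\mathrm{Play}(j-1,V_i)$ and $V_{i+1}=V_i\cap f_i^\perp$. Then choose a call $i$ of which at most $k$ points are still stored. Let $T$ consist of those that come after $u_i$. By Lemma 8, take $y$ that agrees with $f_i$ on the vectors of $T$ and vanishes on $v_{u_i}$. Return $(u_i,f_i-y)$.

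Lemma 8 is always applied to all vectors emitted so far. If its hypotheses fail, we use the zero vector, so the process is always defined.

Run $\mathrm{Play}(\ell,\mathbb R^m)$. It emits at most $m^{\ell+2}$ vectors, each from a subspace of codimension at most $\ell b\le m/2$. By Lemma 7, the sequence is $r$-regular with probability at least $9/10$. Fix such an outcome.

We claim that a call of level $j$ returns an $\varepsilon_j$-witness at the time it ends, with $\|f\|\le2\sum_{i=0}^j\gamma^i\le4$. At level 0 this is Lemma 8. At level $j$, the points of $T$ were already stored when call $i$ ended. Hence the prescribed values have norm at most $\sqrt k\,\varepsilon_{j-1}$, and $\|y\|\le2\sqrt k\,\varepsilon_{j-1}=2\gamma^j$. The vector $f_i-y$ has value 1 on $v_{u_i}$ and vanishes on $T$. On the points of later calls $f_i$ vanishes, while $y$ has absolute value at most $4\sqrt{k/r}\,\varepsilon_{j-1}=\varepsilon_j$. This proves the claim.

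Lemma 6 now gives $\mu\varepsilon_\ell\ge1/2$. Hence $\gamma^\ell\ge1/\mu$, which proves (a).

For (b), choose $u$ uniformly at random in each call of level 0, and choose $i$ uniformly at level 1. The stream and the query time are then independent of the algorithm's random choices. The selected point is stored at the end of its call with probability at most $1/10$. By Markov's inequality, the selected call has more than $k$ stored points at the end with probability at most $1/10$. Regularity fails with probability at most $1/10$, and the algorithm errs with probability at most $1/3$. So there is an outcome in which none of these events occurs. It gives $\mu\varepsilon_1\ge1/2$, that is, $\gamma^2\ge r/(64\mu^2)$. This proves (b). ∎

Part (b) matches Theorem 2 for $\sqrt m\le\mu\le m^{3/4}$. For any fixed polynomial ratio and any fixed $\beta>0$, part (a) gives $s=\Omega(m^{2-\beta})$ with $N$ and $\theta$ polynomial in $m$. With $\ell=\lceil\log m\rceil$, it gives $s=\Omega(m^2/\log^3m)$. This is tight up to logarithmic factors, by the observation that opens Section 3.2.

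### 4.3 Coresets in Near-Linear Space

Against a randomized algorithm, the adversary does not know the correction $y$, so it cannot make later points orthogonal to it. We instead confine $y$ to a small known subspace and make later points orthogonal to that whole subspace.

**Theorem 4.** *Fix $\alpha\in(0,1/2]$ and let $\ell=\lceil1/(2\alpha)\rceil$. If $m$ is sufficiently large and $N,\theta\ge m^{\ell+2}$, then no randomized algorithm that uses $s=m^{1+\alpha}$ points has ratio $m^{1/(8\alpha)}$.*

*Proof.* Constants may depend on $\alpha$. Take $\ell$ orthogonal *components* of $\mathbb R^m$, each of dimension $d=\lfloor m/\ell\rfloor$. Put $b_1=\lceil30\ell s\rceil$ and $r_1=1$. For $2\le j\le\ell$ and a large constant $A$, put
$$b_j=\Big\lfloor\frac d{2\ell r_{j-1}}\Big\rfloor,\qquad k_j=\frac{30\ell s}{b_j},\qquad r_j=\lceil Ak_j\log m\rceil.$$
The numbers $r_j=m^{(j-1)\alpha+o(1)}$ increase with $j$, and $(\ell-1)\alpha<1/2$.

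*The stream.* Consider an ordered tree of height $\ell$ in which a node of level $j$ has $b_j$ children. Its $n\le m^{\ell+1}$ leaves are the positions of the stream. Every internal node independently marks a uniformly random child. For each $j\ge2$, use Lemma 7 to fix a $\lceil k_j+1\rceil$-regular sequence $e_{j1},\ldots,e_{jn}$ in $\mathbb R^{r_j}$. Put $e_{1i}=1$.

Every node $w$ of level $j-1$ receives a linear isometry $\Psi_w$ from $\mathbb R^{r_j}$ into component $j$. For a leaf $i$ below $w$, the $j$-th component of $v_i$ is $\Psi_we_{ji}$. For an internal node $v$, let $Z(v)$ be the sum of the images of $\Psi_w$ over the nodes $w$ strictly below $v$ on its marked path.

The isometries are drawn in stream order. Each $\Psi_w$ is uniform subject to one condition: its image is orthogonal to $Z(v)$ for every earlier sibling $v$ of a proper ancestor of $w$. In component $j$, this excludes at most $\sum_{i=j}^{\ell-1}b_{i+1}r_j\le d/2$ dimensions. The condition ensures that all points below later siblings of a node $v$ are orthogonal to $Z(v)$.

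*Two likely events.* Given the earlier choices, $\Psi_we_{ji}$ is a uniform unit vector in a subspace of dimension at least $d/2$. By a union bound, with probability at least $9/10$, all its inner products with columns of earlier isometries have absolute value at most $\kappa=O(\sqrt{\log m/m})$, for all $w$ and $i$.

Let $w_\ell,\ldots,w_0=u$ be the marked path from the root. The marks of a node and of its ancestors do not influence the stream before that node ends. Hence, when $w_j$ ends, the expected number of stored points below $w_{j-1}$ is at most $s/b_j$. By Markov's inequality, the following holds with probability at least $29/30$. Point $u$ is not stored when $w_1$ ends, and for every $j\ge2$, at most $k_j$ points below $w_{j-1}$ are stored when $w_j$ ends.

*The witness.* Assume both events. We construct $f_j\in Z(w_j)$ such that $(u,f_j)$ is an $\varepsilon_j$-witness when $w_j$ ends, where
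$$\varepsilon_1=\kappa,\qquad\varepsilon_j=2\kappa r_j\,\varepsilon_{j-1}.$$
Let $f_1$ be the first component of $v_u$. For $j\ge2$, let $T$ consist of the points after $u$ and below $w_{j-1}$ that are stored when $w_j$ ends. Lemma 8, applied to the vectors $e_{ji}$, gives $y$ in the image of $\Psi_{w_{j-1}}$ that agrees with $f_{j-1}$ on $T$, vanishes on $v_u$, and has $\|y\|\le2\sqrt{k_j}\,\varepsilon_{j-1}$.

Put $f_j=f_{j-1}-y$. It has value 1 on $v_u$ and vanishes on $T$. Below later siblings of $w_{j-1}$, the vector $f_{j-1}$ vanishes, and $y$ has absolute value at most $\kappa\sqrt{r_j}\,\|y\|\le\varepsilon_j$. For large $m$ we have $\varepsilon_{j-1}\le\kappa$ and $k_j\le\sqrt m$, so every correction has norm $o(1)$, and $\|f_j\|\le4$.

Finally, $\varepsilon_\ell=m^{-\phi+o(1)}$, where
$$\phi=\sum_{j=0}^{\ell-1}\Big(\frac12-j\alpha\Big)\ge\frac1{8\alpha}+\frac14.$$
The stream and $u$ are independent of the algorithm. So, with positive probability, both events hold and the output at time $u+N-1$ is correct. For $\mu=m^{1/(8\alpha)}$ and large $m$, this contradicts Lemma 6. ∎

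## 5 Conclusion

We showed that a near-optimal enclosing ellipsoid of a sliding window can be maintained with $\tilde O(m)$ vectors, as in an append-only stream. Coresets are polynomially more expensive. Deterministic ones need nearly $m^2$ points for every polynomial ratio, while randomized ones need $\tilde\Theta(m^3/\mu^2)$ points for ratio $\tilde O(\mu)$ when $\sqrt m\le\mu\le m^{3/4}$. For larger ratios our randomized bounds do not meet, and we do not know whether $m^{3/2-\Omega(1)}$ points can give any polynomial ratio. The bit complexity of SWMEE also remains open.
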